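# On the Critical Step-Size Ratio for Learning Generative Models with Semi-Discrete Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator can be fitted to $J$ data points by alternating warm-started stochastic ascent steps on a Kantorovich potential with stochastic descent steps on the generator. We determine exactly how large the ratio of the dual step to the generator step must be, in the worst case over generators. We consider the quadratic cost, vanishing steps with a fixed ratio, and generators that are $\mathscr C^1$ and 1-Lipschitz in their parameters and do not charge the Laguerre interfaces.

For unregularized transport, every data set has a critical ratio, given by a maximum over the spanning trees of its Laguerre diagrams. At or above this ratio, the time average of the squared gradient of the loss tends to zero almost surely along bounded trajectories. Below it, we construct a generator whose loss has a single critical point, and for which the algorithm almost surely approaches a limit cycle from every initialization.

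The critical ratio lies between $\delta^2(J^3-J)/12$ and $D^2(J^3-J)/12$, where $\delta$ is the separation of the data and $D$ their diameter. The latter ratio is also sufficient for every entropic regularization. The convergence results rest on a version of the gradient formula for suboptimal potentials, whose constant is optimal in the unregularized case.

## 1 Introduction

Let $\nu$ be a probability measure on a finite set $\mathcal Y\subset\mathbb R^d$, and let $\mu_\theta$ be the law of $g_\theta(Z)$, where $g_\theta$ is a generator and $Z$ a latent variable. Following Arjovsky et al. (2017), one may choose $\theta$ by minimizing a transport cost between $\mu_\theta$ and $\nu$. In semi-dual form, this is the problem

$$\min_\theta h(\theta),\qquad h(\theta)=\max_{\psi}H(\psi,\theta),\tag{1}$$

where the potential $\psi$ has one coordinate per data point.

### 1.1 Learning with an inexact potential

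**The gradient formula.** The paper *On the Gradient Formula for learning Generative Models with Regularized Optimal Transport Costs* (Anonymous, n.d.), cited below as [GF], gives conditions under which

$$\nabla h(\theta)=\nabla_\theta H(\psi_*,\theta)\quad\text{for }\psi_*\in\arg\max H(\cdot,\theta).\tag{Grad-OT}$$

A training algorithm never has $\psi_*$. It uses the output of a few stochastic ascent steps instead.

**The alternate algorithm.** The experiments of [GF] show that the resulting algorithm may stabilize or oscillate, depending on the learning rates, even when (Grad-OT) holds. That paper closes by asking whether the errors due to early stopping can be controlled well enough to make training globally stable. We answer this question for the warm-started algorithm with vanishing steps. The errors can be controlled, but in the worst case the dual variable must move faster than the generator by a factor of order $J^3$.

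### 1.2 Related works

The stochastic semi-dual solver is due to Genevay et al. (2016). It is used for generator learning by Chen et al. (2019) and Houdard et al. (2021). Sanjabi et al. (2018) analyze regularized training with an approximate dual oracle, and their bound has a residual term that grows as the regularization vanishes. Sebbouh et al. (2022) treat the semi-discrete entropic loss as a nonconvex, strongly concave game.

For general smooth games, the admissible step-size ratio is expressed through a condition number of the inner problem. Its square is sufficient in the strongly concave case (Lin et al., 2020). Local analyses are given by Fiez & Ratliff (2021) and Li et al. (2022). Ha (2026) uses a limit cycle to show that the square is necessary under a Polyak–Łojasiewicz condition; see also Mourrat (2026) and, for non-convergence in a toy GAN, Mescheder et al. (2018).

These results do not give the threshold studied here. Under our hypotheses $\nabla H$ need not be Lipschitz and $H(\cdot,\theta)$ may be affine on open sets, so no condition number is available. The general counter-examples, for their part, are not transport problems.

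The closest result on the transport side is due to Bansil & Kitagawa (2022). For an absolutely continuous source, they bound the total mass of the symmetric differences of two Laguerre diagrams by $4J$ times the $\ell^1$ distance between the cell masses. Their key observation, which we reuse, is that mass is exchanged along an acyclic graph. Their bound already gives the order $DJ^{3/2}$ in our Theorem 1. We identify the best constant for each data set, and give a bound for the regularized case.

Our Lyapunov function belongs to the family used by Yang et al. (2020). The counter-example relies on Liénard's theorem, on the limit set theory of Benaïm (1999), and on an escape argument in the manner of Pemantle (1990) and Brandière & Duflo (1996).

### 1.3 Contributions and outline

Section 2 states the hypotheses and defines a constant $\kappa_0(\mathcal Y)$. The following statements concern unregularized transport under these hypotheses.

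- For every potential, the error in (Grad-OT) is at most $\sqrt{\kappa_0}$ times the Euclidean error on the cell masses (Theorem 1, Section 3). The constant is optimal for every data set.
- If the effective step-size ratio is at least $\kappa_0$, the time average of $\|\nabla h(\theta_n)\|^2$ tends to zero almost surely on the event that $(\theta_n)$ is bounded (Theorem 2, Section 4).
- For every data set and every smaller ratio, there is a generator, affine in one scalar parameter, for which the algorithm almost surely approaches a limit cycle (Theorem 3, Section 5). This is our main result.

Theorems 1 and 2 extend to every entropic regularization, with a constant $\kappa_+\le D^2(J^3-J)/12$. We do not prove a lower bound in the regularized case. Theorems 2 and 3 also allow a fixed preconditioner on the dual variable.

## 2 The Alternate Algorithm and its Critical Ratio

Let $\mathcal Y=\{y_1,\dots,y_J\}$ consist of $J\ge2$ distinct points, with weights $\nu_j>0$. Set $\ell_{ij}=\|y_i-y_j\|$, $D=\max\ell_{ij}$ and $\delta=\min_{i\ne j}\ell_{ij}$. The cost is $c(x,y)=\frac12\|x-y\|^2$. Potentials are normalized to lie in $E=\{\psi\in\mathbb R^J:\sum_j\psi_j=0\}$.

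### 2.1 Semi-dual problem and hypotheses

With $\psi^\flat_j=\frac12\|y_j\|^2-\psi_j$, let

$$I_\psi(x)=\arg\min_j\big(c(x,y_j)-\psi_j\big)=\arg\max_j\big(\langle x,y_j\rangle-\psi_j^\flat\big).$$

The Laguerre cell of $y_j$ is the open set $\{x\in\mathbb R^d:I_\psi(x)=\{j\}\}$. The interface $A_\psi$ is the complement of the union of the cells.

For $\lambda=0$, let $\psi^{c,0}(x)=\min_j(c(x,y_j)-\psi_j)$ and let $\pi_j(\psi,x)$ be the indicator of the $j$-th cell, with ties broken arbitrarily. For $\lambda>0$, let

$$\psi^{c,\lambda}(x)=-\lambda\log\sum_j\nu_je^{(\psi_j-c(x,y_j))/\lambda},\qquad \pi_j(\psi,x)=\nu_je^{(\psi^{c,\lambda}(x)+\psi_j-c(x,y_j))/\lambda}.$$

In both cases, set $T_\psi(x)=\sum_j\pi_j(\psi,x)y_j$ and $\rho(\psi,\mu)=\int\pi(\psi,x)\,d\mu(x)\in\mathbb R^J$. The function in (1) is

$$H(\psi,\theta)=\mathbb E\big[\psi^{c,\lambda}(g_\theta(Z))\big]+\langle\psi,\nu\rangle .$$

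It is concave in $\psi$, and $h(\theta)$ is the regularized transport cost between $\mu_\theta$ and $\nu$.

**Definition 1 (Hypothesis (A)).** *A measurable generator $g:\mathbb R^q\times\mathcal Z\to\mathbb R^d$ satisfies (A) if:*

1. *$g_0$ is bounded, and for every $z$ the map $\theta\mapsto g_\theta(z)$ is $\mathscr C^1$ with $\|D_\theta g\|\le1$;*
2. *when $\lambda=0$, $\mu_\theta(A_\psi)=0$ for all $\theta$ and $\psi$.*

The second condition is the interface hypothesis of [GF, Theorem 3]. We do not assume that Kantorovich potentials are unique. The bound 1 is a normalization: if $\|D_\theta g\|\le L$, all critical ratios below are multiplied by $L^2$.

Under (A), for fixed $(\psi,\theta)$, the integrand defining $H$ is almost surely $\mathscr C^1$ near $(\psi,\theta)$. It is also locally Lipschitz, uniformly in $Z$. By dominated convergence $H$ is $\mathscr C^1$, with

$$\nabla_\psi H=\nu-\rho(\psi,\mu_\theta),\qquad \nabla_\theta H=\mathbb E\big[D_\theta g^T\big(g_\theta(Z)-T_\psi(g_\theta(Z))\big)\big].\tag{2}$$

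Since $\psi^{c,\lambda}(x)\le c(x,y_j)-\psi_j-\lambda\log\nu_j$ for every $j$, we also have, for $\theta$ in a bounded set,

$$H(\psi,\theta)\le C-(\min_j\nu_j)(\max_j\psi_j-\min_j\psi_j).\tag{3}$$

In particular, the maximum in (1) is attained.

### 2.2 The algorithm

We study Algorithm 1 of [GF] with warm start and plain stochastic gradient descent on $\theta$. Fix $K\ge1$, $\alpha\in[0,1)$, a batch size, and a symmetric positive definite operator $\Gamma$ on $E$. Fix deterministic steps $\eta_n>0$ with $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$. From $w_n=(\theta_n,\psi_n)$, set $\tilde\psi_0=\psi_n$ and

$$\tilde\psi_k=\tilde\psi_{k-1}+\frac{\eta_n}{k^\alpha}\,\Gamma(\nu-\hat\rho_k),\qquad \psi_{n+1}=\frac1K\sum_{k=1}^K\tilde\psi_k,\qquad \theta_{n+1}=\theta_n-\eta_n\hat G_n.\tag{4}$$

Here $\hat\rho_k$ and $\hat G_n$ are the batch estimates of $\rho(\tilde\psi_{k-1},\mu_{\theta_n})$ and $\nabla_\theta H(\psi_{n+1},\theta_n)$. Each uses a fresh batch.

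Let $S=\sum_{k=1}^K\frac{K-k+1}{K}k^{-\alpha}$ and $P=S\Gamma$. Then

$$\psi_{n+1}=\psi_n+\eta_nP\sum_k\beta_k(\nu-\hat\rho_k)$$

with positive weights $\beta_k$ of sum one. In the usual case where $\Gamma$ is a multiple of the identity, we write $P=\kappa\,\mathrm{Id}$ and call $\kappa$ the **effective ratio**.

Let $X=(-\nabla_\theta H,P\nabla_\psi H)$. The recursion can be written

$$w_{n+1}=w_n+\eta_n\big(X(w_n)+\Delta_{n+1}+\varepsilon_{n+1}\big).\tag{5}$$

The terms $\Delta_{n+1}$ are martingale differences for the natural filtration $(\mathcal F_n)$, bounded by $C(1+\|\theta_n\|)$. The remainder $\varepsilon_{n+1}$ is a combination of differences between $\nabla H(w_n)$ and values of $\nabla H$ at distance $O(\eta_n)$ from $w_n$. It tends to zero on bounded trajectories, and is $O(\eta_n)$ where $\nabla H$ is Lipschitz.

### 2.3 Laguerre trees

Let $G_\psi$ be the graph on $\{1,\dots,J\}$ in which $ij$ is an edge if $I_\psi(x)=\{i,j\}$ for some $x\in\mathbb R^d$. A **Laguerre tree** is a spanning tree of $\{1,\dots,J\}$ contained in some $G_\psi$.

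**Definition 2.** *For a spanning tree $\tau$, let*

$$\mathcal T(\tau)=\{t\in E:\ |t_i-t_j|\le\ell_{ij}\text{ for all }ij\in\tau\}.$$

*Let $\mathcal T_0$ be the union of these sets over Laguerre trees, and $\mathcal T_+$ their union over all spanning trees. For $\bullet\in\{0,+\}$, define*

$$\kappa_\bullet=\max_{t\in\mathcal T_\bullet}\|t\|^2,\qquad \chi_\bullet(P)=\max_{t\in\mathcal T_\bullet}\langle t,P^{-1}t\rangle,\qquad N_\bullet(r)=\max_{t\in\mathcal T_\bullet}\langle t,r\rangle .$$

From now on, $\bullet$ stands for $0$ when $\lambda=0$ and for $+$ when $\lambda>0$. Note that $\chi_\bullet(\kappa\,\mathrm{Id})=\kappa_\bullet/\kappa$. By the Cauchy–Schwarz inequality,

$$N_\bullet(r)^2\le\chi_\bullet(P)\,\langle r,Pr\rangle\qquad(r\in E).\tag{6}$$

**Proposition 1.** *Every data set satisfies*

$$\delta^2\,\frac{J^3-J}{12}\ \le\ \kappa_0\ \le\ \kappa_+\ \le\ D^2\,\frac{J^3-J}{12}.$$

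*Moreover:*

1. *All these quantities are equal for a regular simplex. The upper bound is also the supremum of $\kappa_0$ over planar sets of $J$ points with diameter $D$.*
2. *For $d=1$, $\kappa_0=\sum_j(y_j-\bar y)^2$, where $\bar y=J^{-1}\sum_jy_j$.*
3. *For independent uniform points in $[0,1]^d$ with $d\ge2$, $\kappa_0\ge(1-o(1))J^3/108$ in probability.*

*Proof.* For $t\in E$ we have $\|t\|^2=\frac1J\sum_{i<j}(t_i-t_j)^2$, and $\frac1J\sum_{i<j}(j-i)^2=(J^3-J)/12$. If $t\in\mathcal T(\tau)$, consecutive sorted coordinates of $t$ differ by at most $D$, because $\tau$ is connected. This gives the upper bound.

Choose a unit vector $e$ for which the numbers $z_j=\langle y_j,e\rangle$ are distinct, and index the points so that these numbers increase. Take $\psi^\flat_j=z_j^2/2$, up to a constant. At $x=\frac12(z_j+z_{j+1})e$ we have $I_\psi(x)=\{j,j+1\}$. The path $1,2,\dots,J$ is therefore a Laguerre tree. Taking $t_{j+1}-t_j=\ell_{j,j+1}$ gives the lower bound.

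For a regular simplex, $\delta=D$. For the planar zigzag $y_j=(j\epsilon,(-1)^j/2)$, the path above has edges of length at least 1, while the diameter tends to 1 as $\epsilon\to0$. This proves 1.

For $d=1$ the cells are ordered intervals, so this path is the only Laguerre tree. Then $|t_i-t_j|\le|y_i-y_j|$ for all pairs, which proves 2.

For 3, order the points by their first coordinate. Each $\ell_{j,j+1}$ is at least the distance between two independent uniform second coordinates, whose mean is $1/3$. By the law of large numbers, $t_j-t_i\ge(j-i)/3-o(J)$ uniformly over $i<j$. □

## 3 Gradient formula with a suboptimal potential

We bound the displacement of the transport map by the change in the cell masses. The argument represents this change as a flow on the data points.

### 3.1 Acyclic flows

**Lemma 1.** *Let $G$ be a connected graph on $\{1,\dots,J\}$ and let $\xi\in\mathbb R^J$. Let $f_{ij}\ge0$ vanish unless $ij\in G$ and $\xi_j>\xi_i$. Set $r_j=\sum_i(f_{ij}-f_{ji})$. Then there are a spanning tree $\tau\subset G$ and $t\in\mathcal T(\tau)$ such that $\sum_{i,j}f_{ij}\ell_{ij}\le\langle t,r\rangle$.*

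*Proof.* The flows that satisfy these constraints with the same $r$ form a polyhedron. It is bounded, since $\sum f_{ij}(\xi_j-\xi_i)=\langle\xi,r\rangle$. We may therefore replace $f$ by a vertex that maximizes $\sum f_{ij}\ell_{ij}$.

The support of a vertex contains no undirected cycle, since a small circulation along such a cycle could be added or subtracted. Extend this support to a spanning tree $\tau$ of $G$. Define $t\in E$ by $t_j-t_i=\ell_{ij}$ when $f_{ij}>0$, and by $t_j=t_i$ on the other edges of $\tau$. Then $\sum f_{ij}\ell_{ij}=\langle t,r\rangle$. □

### 3.2 Stability of the transport maps

**Lemma 2.** *Let $\mu$ be a compactly supported probability measure, and let $\psi,\psi'\in E$. If $\lambda=0$, assume that $\mu(A_\psi)=\mu(A_{\psi'})=0$. Then*

$$\int\|T_\psi-T_{\psi'}\|\,d\mu\le N_\bullet\big(\rho(\psi',\mu)-\rho(\psi,\mu)\big).\tag{7}$$

*Proof.* Write $\xi=\psi'-\psi$ and $\psi_s=\psi+s\xi$, and omit $\mu$ from the notation $\rho$.

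*Step 1: the case $\lambda>0$.* Along the segment, $\partial_s\pi_j=\lambda^{-1}\sum_i\pi_i\pi_j(\xi_j-\xi_i)$. Consequently

$$\partial_sT_{\psi_s}=\lambda^{-1}\sum_{i,j}\pi_i\pi_j(\xi_j-\xi_i)_+(y_j-y_i).$$

Apply Lemma 1 on the complete graph to $f_{ij}=\lambda^{-1}\int_0^1\!\int\pi_i\pi_j(\xi_j-\xi_i)_+\,d\mu\,ds$. This proves (7). In the remaining steps, $\lambda=0$.

*Step 2: a bound with $N_+$.* For $i\ne j$, let $f_{ij}$ be the mass of the points that lie in cell $i$ for $\psi$ and in cell $j$ for $\psi'$. It vanishes unless $\xi_j>\xi_i$. Lemma 1 on the complete graph gives (7) with $N_+$ in place of $N_0$.

To obtain $N_0$, we may assume that $\mu$ is absolutely continuous. Indeed, $T_\psi$, $T_{\psi'}$ and the cell indicators are continuous $\mu$-almost everywhere, so both sides of (7) pass to the limit under mollification of $\mu$.

*Step 3: a local bound with $N_0$.* Suppose that all cells of $\psi$ are nonempty. We prove (7) for $\psi'$ in a neighborhood of $\psi$. In a small enough neighborhood, all cells remain nonempty.

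The set of potentials for which $ij$ is an edge is the projection of a set defined by affine equalities and strict inequalities in $(x,\psi)$. It is therefore determined by the signs of finitely many affine functions of $\psi$. If $\psi'$ is close to $\psi$, each of these functions has constant sign on $\{\psi_s:0<s\le1\}$. Hence $G_{\psi_s}=G_{\psi'}$ for $0<s\le1$.

Three collinear data points cannot tie for $\psi_s$, since the middle one would then have an empty cell. Three non-collinear points tie on an affine subspace of codimension two. A generic segment between two cells thus crosses only two-way ties, and $G_{\psi'}$ is connected.

Moreover, the points $x$ that undergo a three-way tie for some $s\in[0,1]$ lie in finitely many hyperplanes. For almost every $x$, the minimizing index therefore changes finitely many times as $s$ runs from 0 to 1. Each change goes from some $i$ to some $j$ with $ij\in G_{\psi'}$ and $\xi_j>\xi_i$.

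Let $f_{ij}$ be the mass of the points that make this change. The triangle inequality gives $\int\|T_\psi-T_{\psi'}\|d\mu\le\sum f_{ij}\ell_{ij}$. Lemma 1 with $G=G_{\psi'}$ proves the local bound.

*Step 4: from local to global.* Every probability vector $\rho$ with positive entries equals $\rho(\phi)$ for some $\phi\in E$: it suffices to maximize the semi-dual function with target weights $\rho$. By Step 2, the map $T[\rho]=T_\phi\in L^1(\mu)$ depends only on $\rho$, and is Lipschitz in $\rho$.

Let $\rho_s=(1-s)\rho_0+s\rho_1$, where $\rho_0,\rho_1$ have positive entries, and let $s_n\to s$. Potentials $\phi_n$ for $\rho_{s_n}$ are bounded, because all their cells meet the support of $\mu$. A subsequence converges to some $\phi$, and $\rho(\phi)=\rho_s$ by continuity. Step 3 at $\phi$ gives, for large $n$ along this subsequence,

$$\|T[\rho_{s_n}]-T[\rho_s]\|_{L^1(\mu)}\le|s_n-s|\,N_0(\rho_1-\rho_0).$$

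The metric derivative of the Lipschitz curve $s\mapsto T[\rho_s]$ is thus at most $N_0(\rho_1-\rho_0)$. Integrating proves (7) for positive cell masses. If some masses vanish, approximate them by positive ones and use Step 2. □

### 3.3 Error on the gradient of the loss

**Theorem 1.** *Let $\lambda\ge0$ and assume (A). Then $h$ is $\mathscr C^1$, and for all $\psi$ and $\theta$,*

$$\|\nabla_\theta H(\psi,\theta)-\nabla h(\theta)\|\le N_\bullet\big(\nabla_\psi H(\psi,\theta)\big)\le\sqrt{\kappa_\bullet}\;\|\nu-\rho(\psi,\mu_\theta)\|.\tag{8}$$

*Proof.* Differentiability follows from the usual comparison with a fixed coupling; see Le (2026) for general envelope formulas of this kind. Let $\psi_*$ maximize $H(\cdot,\theta_0)$, and let $p(z)=\pi(\psi_*,g_{\theta_0}(z))$. By (2), $\mathbb E\,p(Z)=\nu$. For every potential $\psi$,

$$\psi^{c,\lambda}(x)\le\sum_jp_j\big[c(x,y_j)-\psi_j+\lambda\log(p_j/\nu_j)\big].$$

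Integrating this inequality, we obtain

$$H(\psi_*,\theta)\le h(\theta)\le\mathbb E\sum_jp_j(Z)\big[c(g_\theta(Z),y_j)+\lambda\log(p_j(Z)/\nu_j)\big].$$

The two outer functions are differentiable and agree at $\theta_0$. Hence $h$ is differentiable at $\theta_0$ and (Grad-OT) holds.

By (2) and $\|D_\theta g\|\le1$, the left side of (8) at $\theta_0$ is at most $\int\|T_\psi-T_{\psi_*}\|\,d\mu_{\theta_0}$. Lemma 2 then gives (8). Finally, apply (8) with $\psi=\psi_*$ and let $\theta\to\theta_0$. Since $H$ is $\mathscr C^1$, this shows that $\nabla h$ is continuous at $\theta_0$. □

## 4 Convergence above the critical ratio

### 4.1 Confinement of the potential

Write $\|\psi\|_P=\langle\psi,P^{-1}\psi\rangle^{1/2}$.

**Lemma 3.** *Assume (A). Suppose that $H(\psi,\theta)\le H(\psi^0,\theta)-1$ whenever $\theta\in\Theta_0$ and $\|\psi-\psi^0\|_P=R_1$. Then, almost surely on the event that $\theta_n\in\Theta_0$ for all large $n$,*

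$$\limsup_n\|\psi_n-\psi^0\|_P\le R_1.$$

*Proof.* By concavity, for $\theta\in\Theta_0$ and $\|\psi-\psi^0\|_P\ge R_1$,

$$\langle\psi-\psi^0,\nabla_\psi H(\psi,\theta)\rangle\le H(\psi,\theta)-H(\psi^0,\theta)\le-\|\psi-\psi^0\|_P/R_1 .$$

Let $x_n=\|\psi_n-\psi^0\|_P$ and fix $\epsilon>0$. The dual increments are $O(\eta_n)$, uniformly in $w_n$. When $n$ is large, $\theta_n\in\Theta_0$ and $x_n\ge R_1+\epsilon$, the inequality above applies at every inner iterate. A Taylor expansion then gives

$$x_{n+1}\le x_n-\eta_n/R_1+(M_{n+1}-M_n)+C\eta_n^2,$$

where $M$ is a martingale with increments $O(\eta_n)$. This martingale converges almost surely. Every late excursion of $x_n$ above $R_1+\epsilon$ therefore ends, and the heights of these excursions tend to zero. □

### 4.2 The convergence theorem

**Theorem 2.** *Let $\lambda\ge0$, assume (A), and suppose that $\chi_\bullet(P)\le1$. For $P=\kappa\,\mathrm{Id}$, this means $\kappa\ge\kappa_\bullet$. Then, almost surely on the event that $(\theta_n)$ is bounded,*

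$$\frac{\sum_{n\le N}\eta_n\|\nabla h(\theta_n)\|^2}{\sum_{n\le N}\eta_n}\longrightarrow0.\tag{9}$$

*Suppose in addition that $\chi_\bullet(P)<1$ and that the set of critical values of $h$ has empty interior. Then, almost surely on the same event, $\nabla h(\theta_n)\to0$ and $\rho(\psi_n,\mu_{\theta_n})\to\nu$.*

*Proof.* Let $V=2h-H$ and $r=\nabla_\psi H$. Completing the square, and then using (6) and (8), we get

$$\begin{aligned}\langle\nabla V,X\rangle&=\|\nabla_\theta H-\nabla h\|^2-\|\nabla h\|^2-\langle r,Pr\rangle\\&\le-\|\nabla h\|^2-(1-\chi_\bullet(P))\langle r,Pr\rangle=:-\mathcal D .\end{aligned}\tag{10}$$

On the event considered, $(w_n)$ is bounded, by (3) and Lemma 3. The martingale $M_n=\sum_{i<n}\eta_i\langle\nabla V(w_i),\Delta_{i+1}\rangle$ converges almost surely on this event, as one sees by stopping it when $w_n$ leaves a ball.

Set $v_n=V(w_n)+M_\infty-M_n$. Since $\nabla V$ is uniformly continuous on bounded sets, (5) and (10) give

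$$v_{n+1}-v_n\le-\eta_n\mathcal D(w_n)+o(\eta_n).\tag{11}$$

Summing this inequality proves (9).

Under the additional hypotheses, $\mathcal D$ vanishes only where $\psi$ is optimal and $\nabla h=0$. At such a point, $V$ is a critical value of $h$. Suppose that $\liminf v_n<\limsup v_n$, and choose a non-critical value $v$ strictly between them. By compactness, $\mathcal D(w_n)$ is bounded below by a positive constant when $n$ is large and $v_n$ is close to $v$. By (11), $v_n$ then decreases. As its increments tend to zero, it cannot cross $v$ upwards infinitely often. This contradiction shows that $v_n$ converges.

Finally, suppose that $\mathcal D(w_n)\ge2\epsilon$ infinitely often. The increments of $w_n$ are $O(\eta_n)$, so after each such index $\mathcal D$ stays above $\epsilon$ over steps whose sum is bounded below. By (11), $v_n$ would drop by a fixed amount infinitely often. Hence $\mathcal D(w_n)\to0$. □

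## 5 A limit cycle below the critical ratio

In this section $\lambda=0$ and $\chi:=\chi_0(P)>1$. We place a cluster of generated points on each interface of an extremal Laguerre tree. The parameter $\theta$ moves all these clusters across their interfaces at once, and the potential lags behind them.

### 5.1 Construction of the generator

**The tree and the masses.** Choose a Laguerre tree $\tau$ and $t\in\mathcal T(\tau)$ with $\langle t,P^{-1}t\rangle=\chi$. By convexity, we may take $t$ to be a vertex of the parallelepiped $\mathcal T(\tau)$. Orient each edge $e=(i,j)$ so that $t_j-t_i=\ell_e:=\ell_{ij}$.

Define the bijection $B:E\to\mathbb R^\tau$ by $(B\psi)_e=(\psi_j-\psi_i)/\ell_e$, so that $Bt=\mathbf 1$. Let $\Sigma=BPB^T$ and $a=\Sigma^{-1}\mathbf 1$. Then $\sum_ea_e=\langle\mathbf 1,\Sigma^{-1}\mathbf 1\rangle=\chi$.

Changing the sign of the $e$-th entry of $\mathbf 1$ cannot increase this quadratic form, by maximality of $t$. Therefore $a_e\ge(\Sigma^{-1})_{ee}>0$.

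For $m>0$, set

$$m_e=\frac{m\,a_e}{\chi},\qquad p_e=\frac{2m_e}{\ell_e},\qquad p_j=\nu_j-\frac12\sum_{e\ni j}p_e,$$

and fix $m$ small enough that every $p_j$ is positive. The numbers $p_\iota$, indexed by labels $\iota\in\tau\cup\{1,\dots,J\}$, sum to one. Let

$$\bar p=\sum_ep_e,\qquad b=m(1-1/\chi),\qquad u_0=b/(4\bar p).$$

**The working region.** A reference potential $\psi^0$ will be chosen below. We use the coordinates $s=-B(\psi-\psi^0)$. Choose $R_1$ such that

$$\sum_em_e|s_e|\ge m(6D+1)+1\quad\text{whenever }\|\psi-\psi^0\|_P\ge R_1.\tag{12}$$

Let $\mathcal K=\{|\theta|\le3D,\ \|\psi-\psi^0\|_P\le R_1+1\}$ and $M=\max_{\mathcal K}\max_e|\theta-s_e|$. Neither $R_1$ nor $M$ depends on $\psi^0$.

**The noise.** Let $U$ be a real random variable with a smooth, even, compactly supported density. We require this density to be nonincreasing on $[0,\infty)$, constant near $0$ and positive on $[-M,M]$. We also require $\mathbb E|U|\le1$ and $\mathbb P(|U|<u_0)>1/2$. A narrow bump mixed with a wide bump of small weight has all these properties. Set

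$$\Phi(u)=\mathbb E|u+U|,\qquad \varphi=\Phi'.$$

The function $\varphi$ is odd, bounded, concave on $[0,\infty)$ and linear near $0$. It satisfies $\varphi'>0$ on $[-M,M]$ and $\varphi(u_0)>1/2$.

**The clusters.** Choose $\psi^0$ with $\tau\subset G_{\psi^0}$, and points $x_e$ with $I_{\psi^0}(x_e)=\{i,j\}$ for $e=(i,j)$. Moving slightly off these ties gives points $x_j$ with $I_{\psi^0}(x_j)=\{j\}$.

Multiplying all these points and $(\psi^0)^\flat$ by a common factor multiplies the gaps between the minimal and non-minimal values of $c(x_\iota,y_k)-\psi^0_k$ by that factor. We can thus make all these gaps exceed any prescribed number $R$.

Index the data so that $y_1$ is an exposed point of their convex hull, and let $\mathbf n$ be a unit vector with $\langle\mathbf n,y_1-y_j\rangle>0$ for $j\ne1$. Define velocities and reference points by

$$v_e=\frac{y_j-y_i}{\ell_e},\quad \bar y_e=\frac{y_i+y_j}2,\qquad v_1=\epsilon\,\mathbf n,\quad v_j=0\ \ (j\ge2),\quad \bar y_j=y_j,$$

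where $|\epsilon|\le1$.

The latent variable is $Z=(\iota,U,U')$, with independent components. The label $\iota$ has law $p$, and $U'$ is uniform in the unit ball of $\mathbb R^d$. With $\Pi_e$ the orthogonal projection onto $v_e^\perp$, set

$$g_\theta(Z)=x_\iota+\theta v_\iota+\begin{cases}Uv_e+\Pi_eU'&\text{if }\iota=e\text{ is an edge},\\ U'&\text{otherwise.}\end{cases}\tag{13}$$

Each $\mu_\theta$ is absolutely continuous, so (A) holds.

Fix $R$ so large that, for all $(\theta,\psi)\in\mathcal K$ and $|\epsilon|\le1$, cluster $j$ is assigned entirely to $y_j$ and cluster $(i,j)$ entirely to $\{y_i,y_j\}$. This is possible because the perturbations of the gaps due to $\theta$, $\psi-\psi^0$ and the noise are bounded independently of $R$.

Finally, translate $x_1$ far in the direction $\mathbf n$, which only increases its gaps. We can then choose $\epsilon$ with $|\epsilon|\le\bar p$ such that

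$$\sum_\iota p_\iota\langle x_\iota-\bar y_\iota,v_\iota\rangle=0.\tag{14}$$

Put $\omega=\sum_\iota p_\iota\|v_\iota\|^2$, so that $\bar p\le\omega\le2\bar p$.

### 5.2 The loss and the mean dynamics

**Lemma 4.** *For all $(\theta,\psi)$, we have $|\partial_\theta H-\omega\theta|\le2D\omega$. On $\mathcal K$, for some constant $C$,*

$$H(\psi,\theta)=C+\frac\omega2\theta^2-\sum_em_e\Phi(\theta-s_e).\tag{15}$$

*For $|\theta|\le3D$, the Kantorovich potential is unique in $E$ and $h(\theta)=h(0)+\omega\theta^2/2$. The only critical point of $h$ on $\mathbb R$ is its global minimizer $\theta=0$.*

*Proof.* By (2) and (14),

$$\partial_\theta H=\omega\theta+\mathbb E\langle\bar y_\iota-T_\psi(g_\theta(Z)),v_\iota\rangle.$$

The last term has absolute value at most $D\sum_\iota p_\iota\|v_\iota\|\le2D\bar p$. This proves the first claim.

On cluster $e=(i,j)$, the values $c(g_\theta,y_i)-\psi_i$ and $c(g_\theta,y_j)-\psi_j$ differ by $\ell_e(\theta-s_e+U)$. Up to a constant, their minimum is

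$$c(g_\theta,\bar y_e)-\frac{\psi_i+\psi_j}{2}-\frac{\ell_e}{2}|\theta-s_e+U|.$$

Sum over the clusters. The terms linear in $\psi$ cancel against $\langle\psi,\nu\rangle$, by the choice of $p_j$. The terms linear in $\theta$ cancel by (14). This gives (15).

For $|\theta|\le3D$, the potential with $s=\theta\mathbf 1$ satisfies $\|\psi-\psi^0\|_P<R_1$, by (12). By (15), it is a strict local maximizer of the concave function $H(\cdot,\theta)$, hence its unique maximizer. This gives the expression of $h$. For $|\theta|>2D$, the first claim and (Grad-OT) show that $h'(\theta)$ has the sign of $\theta$. □

In particular, the three hypotheses of [GF, Theorem 3] hold on $\Theta=(-3D,3D)$.

**Lemma 5.** *From every initialization, almost surely $w_n\in\mathcal K$ for all large $n$.*

*Proof.* Let $f(\theta)=(|\theta|-2D)_+^2$. Lemma 4 gives $f'\,\partial_\theta H\ge2\omega f$ for every $\psi$. Also, $f'$ is Lipschitz and $|\hat G_n|\le C(1+|\theta_n|)$. Hence

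$$\mathbb E[f(\theta_{n+1})\mid\mathcal F_n]\le(1+C\eta_n^2)f(\theta_n)+C\eta_n^2-2\omega\eta_nf(\theta_n).$$

By the almost-supermartingale theorem of Robbins & Siegmund (1971), $f(\theta_n)$ converges and $\sum\eta_nf(\theta_n)<\infty$, almost surely. Thus $\limsup|\theta_n|\le2D$.

We have $|u|\le\Phi(u)\le|u|+1$. For $|\theta|\le3D$ and $\|\psi-\psi^0\|_P=R_1$, equations (12) and (15) therefore give

$$H(\psi,\theta)-H(\psi^0,\theta)\le\sum_em_e(2|\theta|+1-|s_e|)\le-1.$$

Lemma 3 concludes the proof. □

By (15), the equation $\dot w=X(w)$ reads, on $\mathcal K$,

$$\dot\theta=-\omega\theta+\sum_em_e\varphi(\theta-s_e),\qquad \dot s=\Sigma\big(m_e\varphi(\theta-s_e)\big)_{e\in\tau}.\tag{16}$$

We regard (16) as a globally Lipschitz system on $\mathbb R\times\mathbb R^\tau$.

The next lemma uses Liénard's theorem in the following form (Levinson & Smith, 1942; Simmons, 1991). Let $F$ and $G$ be smooth odd functions, with $G>0$ on $(0,\infty)$ and $\int_0^\infty G=\infty$. Suppose that $F<0$ on $(0,u_*)$, and that $F$ increases from $0$ to $+\infty$ on $[u_*,\infty)$. Then the system $\dot u=v-F(u)$, $\dot v=-G(u)$ has exactly one nonconstant periodic orbit. This orbit is asymptotically stable and attracts every nonzero solution.

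**Lemma 6.** *The plane $\mathcal P=\{s\in\mathbb R\mathbf 1\}$ is invariant under (16), and contains every compact invariant subset of $\mathcal K$. The flow on $\mathcal P$ has an asymptotically stable periodic orbit $\mathcal C$ that attracts $\mathcal P\setminus\{0\}$, and $\max_{\mathcal C}|\theta|\ge u_0$. The linearization at the origin has an eigenvalue with positive real part.*

*Proof.* Since $\Sigma(m_e)_e=(m/\chi)\mathbf 1$, the plane is invariant.

Let $\bar s=\sum_em_es_e/m$ and $s^\perp=s-\bar s\mathbf 1$. Then $\sum_em_es^\perp_e=0$, that is, $\langle s^\perp,\Sigma^{-1}\mathbf 1\rangle=0$. In $\mathcal K$ we obtain

$$\frac{d}{dt}\frac12\langle s^\perp,\Sigma^{-1}s^\perp\rangle=\sum_em_es_e^\perp\big[\varphi(\theta-\bar s-s_e^\perp)-\varphi(\theta-\bar s)\big]\le-\Big(\min_{[-M,M]}\varphi'\Big)\sum_em_e(s_e^\perp)^2 .$$

A solution that stays in $\mathcal K$ for all negative times must therefore have $s^\perp=0$.

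On $\mathcal P$, set $u=\theta-\bar s$ and $v=-\omega\bar s$. The system becomes

$$\dot u=v-F(u),\qquad \dot v=-G(u),\qquad\text{with}\quad F(u)=\omega u-b\,\varphi(u),\quad G=\frac{\omega m}{\chi}\varphi .\tag{17}$$

The function $F$ is odd, convex on $[0,\infty)$, and tends to $+\infty$. Moreover $F(u_0)<2\bar pu_0-b/2=0$. Hence $F'(0)<0$, and $F$ has a single positive zero $u_*>u_0$. Liénard's theorem gives the orbit $\mathcal C$. The linearization of (17) at the origin has trace $-F'(0)>0$, which proves the last claim.

The energy $v^2/2+\int_0^uG$ has time derivative $-G(u)F(u)$, which is positive for $0<|u|<u_*$. Thus $\max_{\mathcal C}|u|>u_*$. At a point of $\mathcal C$ where $|u|$ is maximal, $\dot u=0$, which reads $\omega\theta=b\varphi(u)$. At that point, $|\theta|\ge b\varphi(u_*)/\omega=u_*$. □

**Lemma 7.** *The probability that $w_n$ converges to $w_*=(0,\psi^0)$ is zero.*

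*Proof.* Near $w_*$ the function $\varphi$ is linear, so $X(w)=\mathsf A(w-w_*)$ for a fixed matrix $\mathsf A$. By Lemma 6, $\mathsf A$ has an eigenvalue $\sigma$ with $\operatorname{Re}\sigma>0$. Let $l$ be a complex left eigenvector for $\sigma$.

The $\theta$-component of $l$ is nonzero. Otherwise $\sigma$ would be an eigenvalue of the dual block $-\varphi'(0)\Sigma\operatorname{diag}(m_e)$, whose eigenvalues are negative.

Let $x_n=l(w_n-w_*)$. When $w_n$ is close to $w_*$ and $n$ is large, (5) gives

$$x_{n+1}=(1+\sigma\eta_n)x_n+\eta_n\,l\Delta_{n+1}+O(\eta_n^2).$$

Conditionally on $\mathcal F_n$ and on the inner loop, $\hat G_n$ has variance bounded below by a positive constant. Indeed, on the event $\{\iota=e,\ U>s_e-\theta\}$, a gradient sample equals $U$ plus a constant. Hence $\mathbb E[|l\Delta_{n+1}|^2\mid\mathcal F_n]$ is bounded below, and Lemma 8 of the appendix applies. □

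### 5.3 The lower bound

**Theorem 3.** *Let $\lambda=0$. Fix any data set $\mathcal Y$, any positive weights $\nu$, and any $P$ with $\chi=\chi_0(P)>1$. For $P=\kappa\,\mathrm{Id}$, this means $\kappa<\kappa_0$. There is a generator with the following properties.*

1. *It satisfies (A), is affine in $\theta\in\mathbb R$, and every $\mu_\theta$ is absolutely continuous.*
2. *The loss $h$ has exactly one critical point, its global minimizer $\theta=0$, and $h''(0)>0$.*
3. *Consider any algorithm of Section 2.2 with this $P$, and any initialization. Almost surely, the iterates are bounded and their set of limit points is a fixed nonconstant periodic orbit of the mean dynamics. The quotient in (9) converges to a positive constant, and*

$$\limsup_n|\theta_n|\ge\frac18\Big(1-\frac1\chi\Big)\delta .$$

*Proof.* Take the generator (13). Properties 1 and 2 were established in Section 5.1 and Lemma 4.

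By Lemma 5, the iterates are almost surely bounded and eventually follow (5) with the field (16). The series $\sum\eta_n\Delta_{n+1}$ converges, and $\varepsilon_n\to0$.

We use three results of Benaïm (1999). Under these conditions, the interpolated iterates shadow the flow over time windows of any fixed length, with an error tending to zero (Proposition 4.1). Their limit set $\mathcal L$ is then compact, invariant and internally chain transitive (Theorem 5.7). The flow restricted to such a set has no proper attractor (Proposition 5.3).

By Lemma 6, $\mathcal L\subset\mathcal P$. By Lemma 7, almost surely $\mathcal L$ contains a point other than the origin. The orbit of this point accumulates on $\mathcal C$, so $\mathcal C\subset\mathcal L$. Since $\mathcal C$ is an attractor for the flow on $\mathcal L$, we conclude that $\mathcal L=\mathcal C$.

Apply the shadowing property to consecutive windows whose length is the period of $\mathcal C$. The quotient in (9) converges to the mean of $\omega^2\theta^2$ over one period, which is positive.

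Finally, $m=\frac12\sum_ep_e\ell_e\ge\bar p\,\delta/2$. Lemma 6 then gives $\limsup|\theta_n|\ge u_0\ge(1-1/\chi)\delta/8$. □

**Corollary 1.** *Let $\lambda=0$ and $P=\kappa\,\mathrm{Id}$. Property (9) holds almost surely on bounded trajectories, for every generator satisfying (A), if and only if $\kappa\ge\kappa_0$. The constant $\sqrt{\kappa_0}$ in (8) is optimal for every data set.*

*Proof.* The first statement combines Theorems 2 and 3. If (8) held with a smaller constant, then (10) would give (9) for some $\kappa<\kappa_0$, contradicting Theorem 3. □

**Remark 1 (Length of the inner loop).** Take $\Gamma=\gamma\,\mathrm{Id}$ and the exponent $\alpha=1/2$ used in [GF]. Then $\kappa=\gamma S\le2\gamma\sqrt K$. At a fixed $\gamma$, a guarantee for all generators requires

$$K\ge\frac{\delta^4(J^3-J)^2}{576\,\gamma^2}.$$

The batch size has no effect on the threshold.

**Remark 2 (Preconditioning).** Let $\mathcal Y$ be a regular simplex. Its Voronoi graph $G_0$ is complete, so $\mathcal T_0$ contains every permutation of $\big(D(j-\frac{J+1}2)\big)_j$. Averaging over permutations gives $\chi_0(P)\ge\kappa_0\operatorname{tr}(P^{-1})/(J-1)$. Thus any fixed preconditioner that ensures (9) for all generators has eigenvalues whose harmonic mean is at least $D^2(J^3-J)/12$.

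**Remark 3 (Location of the clusters).** The clusters in (13) may lie far from the data. This is used to control every initialization, and is not the cause of the instability. For a regular simplex, take $\psi^0=0$, $x_\iota=\bar y_\iota$ and $\epsilon=0$. Take both noises with small support, and with $b\varphi'(0)>\bar p$. Then $\mu_0$ is supported arbitrarily close to the edges of the simplex, and (15) holds near $w_*$. The point $\theta=0$ is a strict local minimizer of $h$. The proof of Lemma 7 is local, so the algorithm converges to $w_*$ with probability zero.

## 6 Conclusion

For unregularized semi-discrete transport with quadratic cost, a single constant $\kappa_0(\mathcal Y)$ governs both the accuracy of the gradient formula at a suboptimal potential and the stability of the warm-started algorithm. For data with bounded diameter and separation bounded below, it has order $J^3$. It has the same order for uniform random points in a square. Below this ratio, oscillations like those observed in [GF] can persist under vanishing steps, even when the loss has a single critical point and the gradient formula is valid.

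The threshold is a worst case over generators, and a particular network may be stable at a much smaller ratio. Our analysis does not cover constant steps, ADAM, or batchwise $c$-transforms. For a fixed $\lambda>0$, we have only shown that the ratio $\kappa_+$ is sufficient, and the exact threshold remains open.

## References

Anonymous. On the gradient formula for learning generative models with regularized optimal transport costs. Manuscript under review, n.d. Cited as [GF].

M. Arjovsky, S. Chintala, and L. Bottou. Wasserstein generative adversarial networks. In *ICML*, 2017.

M. Bansil and J. Kitagawa. Quantitative stability in the geometry of semi-discrete optimal transport. *International Mathematics Research Notices*, 2022. arXiv:2002.02022.

M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, pp. 1–68. Springer, 1999.

O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges ? *Annales de l'IHP, Probabilités et Statistiques*, 32:395–427, 1996.

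Y. Chen, M. Telgarsky, C. Zhang, B. Bailey, D. Hsu, and J. Peng. A gradual, semi-discrete approach to generative network training via explicit Wasserstein minimization. In *ICML*, 2019.

T. Fiez and L. Ratliff. Local convergence analysis of gradient descent ascent with finite timescale separation. In *ICLR*, 2021.

A. Genevay, M. Cuturi, G. Peyré, and F. Bach. Stochastic optimization for large-scale optimal transport. In *NeurIPS*, 2016.

J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.

A. Houdard, A. Leclaire, N. Papadakis, and J. Rabin. On the existence of optimal transport gradient for learning generative models. arXiv:2102.05542, 2021.

T. Le. Convergence of empirical subgradients for optimal transport-based objectives. arXiv:2605.28134, 2026.

N. Levinson and O. K. Smith. A general equation for relaxation oscillations. *Duke Mathematical Journal*, 9:382–403, 1942.

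H. Li, F. Farnia, S. Das, and A. Jadbabaie. On convergence of gradient descent ascent: a tight local analysis. In *ICML*, 2022.

T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In *ICML*, 2020.

L. Mescheder, A. Geiger, and S. Nowozin. Which training methods for GANs do actually converge? In *ICML*, 2018.

J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517, 2026.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18:698–712, 1990.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pp. 233–257. Academic Press, 1971.

M. Sanjabi, J. Ba, M. Razaviyayn, and J. D. Lee. On the convergence and robustness of training GANs with regularized optimal transport. In *NeurIPS*, 2018.

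O. Sebbouh, M. Cuturi, and G. Peyré. Randomized stochastic gradient descent ascent. In *AISTATS*, 2022. arXiv:2111.13162.

G. F. Simmons. *Differential Equations with Applications and Historical Notes*. McGraw-Hill, 2nd edition, 1991.

J. Yang, N. Kiyavash, and N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. In *NeurIPS*, 2020.

## A Escape from an unstable equilibrium

The following lemma is of a classical type (Pemantle, 1990; Brandière & Duflo, 1996). We include a proof for the steps and remainders of Section 2.2.

**Lemma 8.** *Let $(x_n)$ be an adapted complex sequence, let $\operatorname{Re}\sigma>0$, and let $\mathcal E_n\in\mathcal F_n$. Suppose that, on $\mathcal E_n$,*

$$x_{n+1}=(1+\sigma\eta_n)x_n+\eta_n\zeta_{n+1}+\eta_n^2r_{n+1},$$

*where $(\zeta_n)$ is adapted, $|\zeta_{n+1}|\le C$, $|r_{n+1}|\le C$, $\mathbb E[\zeta_{n+1}\mid\mathcal F_n]=0$ and $\mathbb E[|\zeta_{n+1}|^2\mid\mathcal F_n]\ge c_0>0$. Then the event that $(x_n)$ is bounded and $\mathcal E_n$ holds for all large $n$ has probability zero.*

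*Proof.* Fix $n$. Let $\Omega_n$ be the event that $(x_k)$ is bounded and $\mathcal E_k$ holds for all $k\ge n$. Set

$$Q_k=\prod_{i=n}^k(1+\sigma\eta_i),\qquad \varsigma^2=\sum_{k\ge n}\frac{\eta_k^2}{|Q_k|^2},\qquad \epsilon_n^2=\sum_{k\ge n}\eta_k^2,\qquad W=\sum_{k\ge n}\mathbf 1_{\mathcal E_k}\frac{\eta_k\zeta_{k+1}}{Q_k}.$$

The moduli $|Q_k|$ increase to infinity, so $x_{k+1}/Q_k\to0$ on $\Omega_n$. Solving the recursion and applying the Cauchy–Schwarz inequality, we find on $\Omega_n$

$$|W+x_n|\le C\sum_{k\ge n}\frac{\eta_k^2}{|Q_k|}\le C\epsilon_n\varsigma.$$

Now condition on $\mathcal F_n$, and write $q_n=\mathbb P(\Omega_n\mid\mathcal F_n)$. We have $\mathbb EW=0$ and $\mathbb E|W|^2\ge c_0q_n\varsigma^2$. Burkholder's inequality gives $\mathbb E|W|^4\le C'\varsigma^4$.

Take a conditionally independent copy of the future, with corresponding sum $W'$. With probability at least $1-2(1-q_n)$, both copies lie in $\Omega_n$, and then $|W-W'|\le2C\epsilon_n\varsigma$. Therefore

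$$2c_0q_n\varsigma^2\le\mathbb E|W-W'|^2\le4C^2\epsilon_n^2\varsigma^2+4\varsigma^2\sqrt{2C'(1-q_n)} .$$

Since $\epsilon_n\to0$, there is a constant $\bar q<1$ such that $q_n\le\bar q$ for all large $n$. For fixed $n_0$ and large $n$, it follows that $\mathbb P(\Omega_{n_0}\mid\mathcal F_n)\le q_n\le\bar q$. By Lévy's zero–one law, $\mathbb P(\Omega_{n_0})=0$. Taking the union over $n_0$ ends the proof. □
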